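# Clustering non-Gaussian functional data: a short proof of corrected consistency theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhong, Lin and Li (2021) cluster curves with a Gaussian mixture observed through an unknown monotone transformation. They state that a penalized likelihood recovers the number of clusters and attains a nonparametric rate. We show that their conditions, read literally, contradict their model, and that the rate statement is false if the offending condition is simply removed. We then give a short proof of both conclusions for a modified estimator. It keeps their splines, penalty and estimating equation, but bounds the parameters, censors the tails and includes a Jacobian. We assume a random design with boundedly many observations per curve, enough to separate the clusters. Under their tuning conditions for selection, the conclusions hold for some local maximizer. They hold for every global maximizer if, in addition, the knots are not too few and the offset in the penalty is not too small. Their alternating algorithm and their asymptotic normality theorem are not covered.

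**KEYWORDS**

functional clustering, identifiability, order selection, penalized likelihood, transformation model

## 1 | INTRODUCTION

Curves observed at a few irregular times are often clustered with mixtures of Gaussian processes (James and Sugar, 2003). When the measurements are skewed, such a mixture may spend extra components on describing the skewness. Zhong *et al.* (2021), henceforth ZLL, therefore let an unknown increasing function transform the measurements, and penalize the mixing weights to choose the number of clusters. Their Theorem 1 asserts consistency of that number, their Theorem 2 gives a convergence rate, and their Theorem 3 asserts asymptotic normality.

The penalty comes from Huang *et al.* (2017). For parametric Gaussian mixtures, their arXiv version obtains a consistent local maximizer through the locally conic parametrization of Dacunha-Castelle and Gassiat (1997). Paul and Peng (2009) derived rates for spline likelihood estimators of a single Gaussian covariance function. Transformed Gaussian mixtures also appear as copula models (Tewari *et al.*, 2011). Zhang *et al.* (2026) allowed a different transformation for each coordinate and left general identifiability open.

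We seek a short proof of Theorems 1 and 2 of ZLL. Their literal statements are vacuous and the obvious repair is false (Proposition 1), so what we prove is a correction, for a modified estimator and under added design conditions. The proofs of ZLL are in a supplement that was not available to us, so we cannot compare the arguments line by line.

The simplification is that an overfitted mixture never has to be expanded around the truth. One second derivative shows that every positive fitted weight is at least of order $\sqrt\lambda$, where $\lambda$ is the penalty parameter. An extra cluster then costs a multiple of $n\lambda\log n$, which exceeds the crude $O_p(\sqrt n)$ fluctuation of the likelihood precisely when ZLL's condition $\lambda\sqrt n\log n\to\infty$ holds. Identifiability and curvature of the likelihood are proved from a single comparison of Gaussian tails.

Several ideas are borrowed. Bounding nonzero coordinates by a second-order condition is the device of Chen *et al.* (2010). Letting a penalty dominate a root-$n$ fluctuation follows Sin and White (1996) and Nguyen (2024). Ordering components by their tails goes back to Teicher (1963), and the compactness argument for curvature follows Chen (1995) and Ho and Nguyen (2016). Our criterion is a pseudo-likelihood in the sense of Genest *et al.* (1995).

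Section 2 gives the model and explains why a correction is needed. Section 3 defines the estimator, Section 4 states the theorems, and Section 5 concludes. Their proofs are in the Supporting Information at the end.

## 2 | SEMIPARAMETRIC MIXED NORMAL TRANSFORMATION MODEL

Subject $i=1,\dots,n$ is observed at times $\mathbf t_i=(t_{i1},\dots,t_{in_i})$ in $[0,1]$. With probability $\pi_g$ it belongs to cluster $g$, and then

$$H(Y_{ij})=\mu_g(t_{ij})+\sum_{k}\xi_{ik}\phi_{gk}(t_{ij})+\varepsilon_{ij}.\tag{2.1}$$

The variables $\xi_{ik}\sim N(0,\lambda_{gk})$ and $\varepsilon_{ij}\sim N(0,\sigma_g^2)$ are independent, with $\sigma_g^2>0$. The $\phi_{gk}$ are orthonormal in $k$, and $H$ is an increasing bijection from an interval onto $\mathbb R$. Put

$$\Sigma_g(s,t)=\sum_k\lambda_{gk}\phi_{gk}(s)\phi_{gk}(t),\qquad V_g(t)=\Sigma_g(t,t)+\sigma_g^2,$$

and $\Theta=(\pi_g,\mu_g,\Sigma_g,\sigma_g^2)_g$. At times $\mathbf t$, the transformed responses follow a normal mixture with finite-dimensional parameter

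$$\theta(\mathbf t)=\big(\pi_g,\ \mu_g(\mathbf t),\ \Delta_g(\mathbf t)\big)_g,\qquad \Delta_g(\mathbf t)=\{\Sigma_g(t_j,t_k)\}_{j,k}+\sigma_g^2\mathbf I .$$

A subscript 0 marks true values. There are $C_0$ true clusters, all of positive weight.

Condition (C3) of ZLL asks that the fraction of responses outside some interval $[y_1,y_2]$ be $o_p(n^{-1/2})$. Their (C4) asks that $H_0$ be continuously differentiable on that interval. None of their conditions restricts the design.

**Proposition 1.** *(a) Under (2.1), no fixed interval satisfies both (C3) and (C4). Read literally, Theorems 1–3 of ZLL are therefore vacuous.*

*(b) If (C3) is dropped, or its interval may grow with $n$, then no estimator satisfies their Theorem 2 for all models and designs allowed by their conditions.*

*Proof.* (a) By (C4), $|H_0|\le M$ on $[y_1,y_2]$ for some $M$. Given the design and the cluster, $H_0(Y_{ij})$ is normal with variance at least $\sigma^2=\min_g\sigma_{g0}^2$. The expected fraction outside the interval is thus at least $2\Phi(-M/\sigma)>0$. A fraction with this property cannot tend to zero in probability.

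(b) Take $n_i=1$, $H_0(y)=y$, the interval $[-n,n]$, and the single eigenfunction $\phi_{g1}\equiv1$ in each cluster. Replacing every $(\lambda_{g1},\sigma_g^2)$ by $(\lambda_{g1}+\sigma_g^2/2,\ \sigma_g^2/2)$ leaves the law of the data unchanged, but adds a positive constant to every $\Sigma_g$. No estimator is consistent under both models. ∎

The maximum in equation (3.12) of ZLL also need not exist, for a familiar reason (Day, 1969). If at least two clusters are fitted and a spline can interpolate one curve, let one cluster do so and send its variances to zero. The likelihood diverges while the penalty stays bounded.

## 3 | ESTIMATION

Fix $C\ge C_0$, a constant $B$, and a window $[y_1,y_2]$ with $y_1<y_2$ in the domain of $H_0$. We fix location and scale by $H_0(y_1)=0$ and $H_0(y_2)=1$.

Take a $q$-dimensional space of splines of fixed order. Let $W$ be the Sobolev space with $\|\mu\|_W^2=\int(\mu^2+\mu'^2)$, and let $W\otimes W$ be its Hilbert tensor square. The sieve $\mathcal S_n$ consists of all $\Theta$ with $C$ components, zero weights allowed, such that $\mu_g$ is a spline, $\Sigma_g$ is a positive semidefinite tensor spline of rank at most $K$, and

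$$\|\mu_g\|_W\le B,\qquad\|\Sigma_g\|_{W\otimes W}\le B,\qquad B^{-1}\le\sigma_g^2\le B.\tag{3.2}$$

### 3.1 | Estimation of the transformation function

With $N=\sum_i n_i$, define

$$\widehat F(y)=\frac1N\sum_{i,j}I(Y_{ij}\le y),\qquad G_\Theta(x)=\frac1N\sum_{i,j}\sum_g\pi_g\Phi\Big\{\frac{x-\mu_g(t_{ij})}{V_g(t_{ij})^{1/2}}\Big\}.$$

The solution of the estimating equation (3.20) of ZLL is $\widehat H_\Theta=G_\Theta^{-1}\circ\widehat F$. We use it on the window only. The definitions below require $0<\widehat F(y_1)<\widehat F(y_2)<1$, which holds with probability tending to one.

### 3.2 | Penalized likelihood

Let $p_i(\Theta)$ be the mixture density with parameter $\theta(\mathbf t_i)$, with coordinate $j$ treated as follows. If $Y_{ij}$ is in the window, evaluate at $\widehat H_\Theta(Y_{ij})$. If $Y_{ij}<y_1$, integrate up to $\widehat H_\Theta(y_1)$. If $Y_{ij}>y_2$, integrate from $\widehat H_\Theta(y_2)$ upward. Set

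$$L_n(\Theta)=\sum_i\log p_i(\Theta)-\sum_{Y_{ij}\in[y_1,y_2]}\log G_\Theta'\{\widehat H_\Theta(Y_{ij})\},$$

$$Q_n(\Theta)=L_n(\Theta)-n\lambda\operatorname{pen}(\pi),\qquad\operatorname{pen}(\pi)=\sum_{g=1}^C\log(1+\pi_g/\epsilon).\tag{3.3}$$

The second sum in $L_n$ is the part of the Jacobian that depends on $\Theta$.

The continuous function $Q_n$ attains its maximum on the compact set $\mathcal S_n$. It is unchanged by an increasing affine change of the latent scale. We report each local or global maximizer in *normalized* form $\widehat\Theta$, that is, rescaled so that $\widehat H=\widehat H_{\widehat\Theta}$ sends $y_1,y_2$ to $0,1$. The number of its positive weights is $\widehat C$.

## 4 | LARGE SAMPLE PROPERTIES

For parameters with $C_0$ components, define

$$\rho^2(\Theta,\Theta')=|\pi-\pi'|^2+\sum_g\big(\|\mu_g-\mu_g'\|_2^2+\|\Sigma_g-\Sigma_g'\|_2^2+\|V_g-V_g'\|_2^2\big).$$

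Omitting the last term gives the distance $d$ of ZLL, so $d\le\rho$. When $\widehat C=C_0$, we discard the empty components and label the others to minimize $\rho(\widehat\Theta,\Theta_0)$. The conditions are as follows.

- **(A1)** All knot spacings are of exact order $n^{-\upsilon}$, where $0<\upsilon<1/2$. The spline order is at least $r+1$.
- **(A2)** The truth is fixed and satisfies (3.2) strictly. The $\mu_{g0}$ and $\phi_{gk0}$ are Hölder smooth of order $r\ge2$. The true ranks are finite and at most $K=O(n^e)$, where $0\le e<\min(1-\upsilon,2r\upsilon)$.
- **(A3)** Subjects are independent and identically distributed, and $n_i\ge1$ is bounded. Given $n_i$, the times are independent with a common density bounded away from zero and infinity. The design is independent of the labels, scores and errors.
- **(A4)** For some $p$ with $P(n_i\ge p+2)>0$, there is $\mathbf u\in[0,1]^p$ at which the $C_0$ laws $N\{\mu_{g0}(\mathbf u),\Delta_{g0}(\mathbf u)\}$ are distinct.
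- **(A5)** $\lambda\sqrt n\to0$, $\lambda\sqrt n\log n\to\infty$, and $0<\epsilon=o\{1/(\sqrt n\log n)\}$.

Apart from the bound $B$, Conditions (A1), (A2) and (A5) follow ZLL. Their Hölder class with a fixed constant already bounds the true ranks, since its elements of unit norm are precompact in $L^2$. The fitted rank may grow.

Conditions (A3) and (A4) are added, and Proposition 1(b) shows that some design condition is needed. The design and clusters of Simulation 1 in ZLL satisfy them with $p=1$ and $u=0$. We do not need $H_0$ to be differentiable.

**Theorem 1.** *Assume (A1)–(A5) and*

$$\upsilon\ge 1/(4r),\qquad\lambda\log(1/\epsilon)\to0.\tag{4.4}$$

*With probability tending to one, every global maximizer of (3.3) has $\widehat C=C_0$.*

**Theorem 2.** *Assume (A1)–(A5). There is an estimator that, with probability tending to one, is a local maximizer of (3.3) with $\widehat C=C_0$, and that satisfies*

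$$\rho(\widehat\Theta,\Theta_0)+\sup_{[y_1,y_2]}|\widehat H-H_0|=O_p\big(n^{-\min\{(1-\upsilon-e)/2,\ r\upsilon\}}\big).\tag{4.5}$$

*If (4.4) also holds, every global maximizer satisfies (4.5).*

The rate (4.5) is at least as fast as that of ZLL, who have $r\upsilon-e/2$ in place of $r\upsilon$. For $e=0$ and $\upsilon=1/(2r+1)$ it is $n^{-r/(2r+1)}$. This choice satisfies (4.4) whenever $\epsilon$ is a power of $n$.

*Remark 1.* Theorem 1 needs some lower bound on $\epsilon$. If $\epsilon=\exp(-n)$, Lemma 1 below shows that each fitted cluster lowers $Q_n/n$ by $\lambda n\{1+o(1)\}\to\infty$. Since $L_n/n$ is bounded, a global maximizer then has $\widehat C=1$, whatever the value of $C_0$.

*Remark 2.* ZLL normalize $H$ by a mean and a variance. By Lemma 3(b) below, the first two moments of $G_{\widehat\Theta}$ estimate the pooled moments of $H_0(Y)$ at the rate (4.5). Standardizing by them therefore preserves (4.5).

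## 5 | CONCLUSION

Under (A1)–(A5), the selection and rate conclusions of ZLL hold for a local maximizer of a bounded, censored version of their criterion that includes the Jacobian. Under (4.4) they hold for every global maximizer. We do not know whether $\upsilon\ge1/(4r)$ can be removed from Theorem 1. We prove nothing about the limit of their alternating algorithm or about asymptotic normality.

## SUPPORTING INFORMATION

We write $a\lesssim b$ when $a\le cb$ for a constant $c$ free of $n$, the data and the fitted parameter. All $O_p$ terms are uniform in that parameter. Put $\delta_n=(Kq/n)^{1/2}+q^{-r}$. It tends to zero and is at most of the order in (4.5).

### S1 | Preliminaries

**Bounds on the transformation.** Write $G_0=G_{\Theta_0}$. Given the design, $\widehat F$ has mean $G_0\circ H_0$. For each $j$, symmetrizing the sum over $i$ and sorting the $Y_{ij}$ produces a simple random walk of at most $n$ steps. Its maximum modulus has mean at most $2\sqrt n$. Hence

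$$\sup_y|\widehat F(y)-G_0\{H_0(y)\}|=O_p(n^{-1/2}).\tag{S.1}$$

Each $G_\Theta$ is an average of normal distribution functions with bounded means and with variances bounded away from zero and infinity. Uniformly in $\Theta$ and the design, its derivatives of each order are bounded, its density is bounded below on compact sets, and its inverse is bounded on compact subsets of $(0,1)$.

By (S.1), with probability tending to one, $\widehat F(y_1)$, $\widehat F(y_2)-\widehat F(y_1)$ and $1-\widehat F(y_2)$ exceed a fixed positive constant. We work on this event. There $\widehat H_\Theta$ is bounded on the window and $\widehat H_\Theta(y_2)-\widehat H_\Theta(y_1)\gtrsim1$. Normalized parameters therefore satisfy (3.2) with a larger constant.

Let $T$ be the affine map sending $0,1$ to $\widehat H_{\Theta_0}(y_1),\widehat H_{\Theta_0}(y_2)$. For normalized $\Theta$, put

$$\check H=T^{-1}\circ\widehat H_{\Theta_0},\qquad R_\Theta=G_\Theta^{-1}\circ G_0\circ T .$$

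Then $R_\Theta$ is an increasing bijection of $[0,1]$, and $\widehat H_\Theta=R_\Theta\circ\check H$. By (S.1), both $T-\mathrm{id}$ on $[0,1]$ and $\check H-H_0$ on the window are uniformly $O_p(n^{-1/2})$.

**A smooth likelihood.** Let $\mathcal E$ be the set of pairs $\eta=(\Theta,R)$ of the following kind, for a large constant $B_1$. The parameter $\Theta$ has $C$ components and satisfies (3.2) with $B_1$, with no spline or rank restriction. The map $R$ is a bijection of $[0,1]$ with $B_1^{-1}\le R'\le B_1$, and $B_1$ bounds both $R''$ and its Lipschitz constant. Let $\mathcal E_0$ be the same set with $C_0$ components, and put $\eta_0=(\Theta_0,\mathrm{id})$. We add or discard empty components as needed.

By the Arzelà–Ascoli theorem, both sets are compact for uniform convergence of $\Theta$ and $C^2$ convergence of $R$. Differentiating $G_\Theta\circ R_\Theta=G_0\circ T$ shows that $\eta_\Theta=(\Theta,R_\Theta)\in\mathcal E$. On $\mathcal E_0$ put

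$$\|\eta-\eta'\|=\rho(\Theta,\Theta')+\|R-R'\|_{C^2}.$$

Each $\eta$ defines a law for a record $O=(\mathbf t,\mathbf x)$. Draw $\mathbf t$ from the design and $\mathbf Z$ from the mixture $\theta(\mathbf t)$. Record $x_j=R^{-1}(Z_j)$ if $Z_j\in[0,1]$, and otherwise record only the side on which $Z_j$ fell. Let $\ell_\eta(O)$ be the log density given $\mathbf t$, with respect to Lebesgue measure plus two unit atoms in each coordinate.

The records $O_i$ obtained by applying $H_0$ to the data have the law defined by $\eta_0$. Write $P$ and $\mathbb P_n$ for their expectation and sample average. Let $\check O_i$ be the records obtained with $\check H$ in place of $H_0$; they have the same censoring pattern. Since $G_\Theta'(R_\Theta)R_\Theta'$ does not depend on $\Theta$,

$$L_n(\Theta)=\sum_i\ell_{\eta_\Theta}(\check O_i)+\text{a term free of }\Theta.\tag{S.2}$$

For each of the finitely many values of $n_i$ and censoring patterns, the density is a smooth positive function of

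$$z_\eta(O)=\big(\theta(\mathbf t),\ R(x_j),\ R'(x_j):\ j\text{ uncensored}\big),$$

which ranges in a compact convex set. Thus $\ell_\eta$ and its gradient in $z$ are bounded and Lipschitz in $z$. The Kullback–Leibler divergence $D(\eta)=P(\ell_{\eta_0}-\ell_\eta)$ is continuous on $\mathcal E$. Bounding it by the chi-squared divergence gives

$$D(\eta)\lesssim\|\eta-\eta_0\|^2\qquad(\eta\in\mathcal E_0).\tag{S.3}$$

For normalized $\Theta$ with $C_0$ components, we have $\|G_\Theta-G_0\|_{C^2}\lesssim\mathbb P_n|\theta-\theta_0|$. The identity $G_\Theta\circ R_\Theta=G_0\circ T$ and its first two derivatives then give

$$\|R_\Theta-\mathrm{id}\|_{C^2}\lesssim\mathbb P_n|\theta-\theta_0|+O_p(n^{-1/2}).\tag{S.4}$$

**A spline competitor.** Under (A1), a function that is Hölder of order $r$ has a spline approximant with uniform error $O(q^{-r})$ and derivative error $O(q^{1-r})$ (Schumaker, 2007, Chapter 6). Approximate each $\mu_{g0}$ and $\phi_{gk0}$ in this way, and keep the true $\pi_g$, $\lambda_{gk}$ and $\sigma_g^2$. For large $n$ this gives $\Theta^*\in\mathcal S_n$ within uniform distance $O(q^{-r})$ of $\Theta_0$.

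By (S.1), normalization moves $\Theta^*$ by $O_p(q^{-r}+n^{-1/2})$. By (S.3) and (S.4), the resulting pair $\eta^*$ satisfies

$$\|\eta^*-\eta_0\|=O_p(q^{-r}+n^{-1/2}),\qquad D(\eta^*)=O_p(q^{-2r}+n^{-1}).\tag{S.5}$$

### S2 | Three lemmas

**Lemma 1.** *The first two derivatives of $L_n$ in $\pi$ are $O(n)$, uniformly on $\mathcal S_n$. For large $n$, every positive weight of a local maximizer of $Q_n$ satisfies $\epsilon+\pi_g\gtrsim\sqrt\lambda$ and $\log(1+\pi_g/\epsilon)\ge\frac14\log n$.*

*Proof.* The function $G_\Theta$ is linear in $\pi$, with density bounded below on compact sets. Implicit differentiation shows that $\widehat H_\Theta(y)$ has two bounded derivatives in $\pi$, uniformly over the window. The same then holds for each summand of $L_n$.

If $0<\pi_g<1$, mass can be moved in either direction between $g$ and another nonempty component. The second derivative of $Q_n$ along this line is nonpositive. Both affected penalty terms contribute positively to it, so

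$$n\lambda/(\epsilon+\pi_g)^2\lesssim n.$$

Thus $\epsilon+\pi_g\gtrsim\sqrt\lambda$, which is also true when $\pi_g=1$. Finally, $\sqrt\lambda/(\epsilon n^{1/4})\to\infty$ by (A5). ∎

**Lemma 2.** *Let $\kappa=\min_g\pi_{g0}/(2C)$.*

*(a) There is $d_0>0$ such that every $\eta\in\mathcal E$ with $D(\eta)<d_0$ has at least $C_0$ weights exceeding $\kappa$.*

*(b) For each $L$ there is $c>0$ such that $D(\eta)\ge c\rho^2(\Theta,\Theta_0)$ for all $\eta\in\mathcal E_0$ that are labelled to minimize $\rho(\Theta,\Theta_0)$ and satisfy $\|R-\mathrm{id}\|_{C^2}\le L\rho(\Theta,\Theta_0)$.*

*Proof.* We use two facts about normal densities.

(F1) *If the $f_g$ are distinct normal densities, the $P_g$ are polynomials, and $\sum_gP_gf_g=0$ on an open set, then every $P_g=0$.* By analyticity the identity holds everywhere. Along almost every line through the origin, the $f_g$ are multiples of $\exp(-a_g\tau^2+b_g\tau)$ with distinct pairs $(a_g,b_g)$. Letting $\tau\to\infty$ shows, one at a time, that the $P_g$ vanish on that line.

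(F2) At the times $(0,0)$, each component is exchangeable. After equal components are merged, the mixture density is a positive combination of terms

$$\exp\{-\alpha(x^2+y^2)+\beta xy+\gamma(x+y)\},\qquad\alpha>0,$$

with distinct triples $(\alpha,\beta,\gamma)$. Call the term with the lexicographically largest $(-\alpha,\beta,\gamma)$ *leading*. *For every sufficiently large fixed $x$, the ratio of any other term to the leading one decays at least exponentially as $y\to\infty$.*

Let $m=p+2$ and let $F_\theta$ be the mixture distribution function. Pinsker's inequality, (A3) and (A4) give

$$\int_{[0,1]^m}\sup_{\mathbf x}\big|F_{\theta(\mathbf t)}(R\mathbf x)-F_{\theta_0(\mathbf t)}(\mathbf x)\big|^2d\mathbf t\lesssim D(\eta).\tag{S.6}$$

Here $\mathbf x$ ranges over $([0,1]\cup\{\infty\})^m$, so that all margins are included. The map $R$ acts on each coordinate, with $R(\infty)=\infty$.

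*Step 1: the zeros of $D$.* Suppose $D(\eta)=0$. By continuity the integrand in (S.6) vanishes for every $\mathbf t$. Take $t_1=t_2=0$. The univariate margin expresses $R$ as one normal-mixture quantile function composed with another normal-mixture distribution function. So $R$ extends to an analytic bijection of $\mathbb R$ with $R'>0$. By analytic continuation, the bivariate densities satisfy

$$f_0(x,y)=f\{R(x),R(y)\}R'(x)R'(y)\quad\text{on }\mathbb R^2.$$

Take logarithms and apply (F2), with leading coefficients $\alpha$ for $f_0$ and $\tilde\alpha$ for $f$. On a half-line, the function

$$\log R'(x)-\tilde\alpha R(x)^2+\alpha x^2$$

is then a pointwise limit, as $y\to\infty$, of elements of $\operatorname{span}\{1,x,R(x)\}$. This space is finite-dimensional, so it contains the limit. Thus, for some constants $a,b,c$,

$$R'(x)\exp\{-\tilde\alpha R(x)^2+bR(x)\}=\exp(-\alpha x^2+ax+c)$$

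on the half-line, and hence on $\mathbb R$. The increasing bijection $R$ therefore carries one normal law to another, so it is affine. It fixes 0 and 1, so $R=\mathrm{id}$.

By (F1), the fitted and true mixing distributions now agree at every $\mathbf t$. In the margin at $\mathbf u$, each true component is matched by fitted components of total weight $\pi_{g0}$. Hence at least $C_0$ weights are at least $2\kappa$. The set of $\eta\in\mathcal E$ with fewer than $C_0$ weights exceeding $\kappa$ is compact, and $D$ is positive on it. This proves (a).

If $\eta\in\mathcal E_0$, the matching at $\mathbf u$ is one to one. It determines the matching at every $(s,t,\mathbf u)$, so $\Theta=\Theta_0$ up to labels.

*Step 2: linearization.* Suppose (b) fails along $\eta_k$, so that $D(\eta_k)/\rho_k^2\to0$, where $\rho_k=\rho(\Theta_k,\Theta_0)>0$. By compactness and Step 1, $\Theta_k\to\Theta_0$ uniformly. Along a subsequence, $(R_k-\mathrm{id})/\rho_k$ converges uniformly to some $h$ with $h(0)=h(1)=0$.

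Choose a closed box $U\subset[0,1]^p$ of positive volume that contains $\mathbf u$ and on which the true components remain distinct. Put $\mathcal K=[0,1]^2\times U$. By the definition of $\rho$, the functions $w_k=(\theta_k-\theta_0)/\rho_k$ have $L^2(\mathcal K)$ norms bounded away from zero and infinity.

Let $A_{\mathbf t}$ be the derivative of $\theta\mapsto F_\theta$ at $\theta_0(\mathbf t)$, acting on directions whose weight components sum to zero. Put

$$b_{\mathbf t}(\mathbf x)=\sum_{j:x_j<\infty}h(x_j)\,\partial_jF_{\theta_0(\mathbf t)}(\mathbf x).$$

Expand the difference in (S.6) to first order and divide by $\rho_k$. The remainder is $o(1)\{1+|w_k(\mathbf t)|\}$, uniformly, so

$$\int_{\mathcal K}\|A_{\mathbf t}w_k(\mathbf t)+b_{\mathbf t}\|_\infty^2\,d\mathbf t\to0.\tag{S.7}$$

The density corresponding to $A_{\mathbf t}w$ is $\sum_gP_gf_g$, where the $P_g$ have degree at most two and all vanish only if $w=0$. By (F1), $A_{\mathbf t}$ is injective on $\mathcal K$. By continuity and compactness, $\|A_{\mathbf t}w\|_\infty\gtrsim|w|$ there.

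The distance from $b_{\mathbf t}$ to the range of $A_{\mathbf t}$ is therefore continuous in $\mathbf t$. By (S.7) it vanishes throughout $\mathcal K$. In particular, $b_{\mathbf t}=A_{\mathbf t}w$ for some $w$ at $\mathbf t=(0,0,\mathbf u)$.

*Step 3: $h=0$.* The first margin of this identity reads

$$h(x)\sum_g\pi_{g0}\varphi_g(x)=\sum_g\{\dot\pi_g\Phi_g(x)+(a_g+b_gx)\varphi_g(x)\},\qquad\sum_g\dot\pi_g=0,$$

where $\varphi_g$ and $\Phi_g$ are normal densities and distribution functions. This formula extends $h$ analytically to $\mathbb R$. Mills' ratio gives $h(x)=O(1+|x|)$; for the right tail, replace $\Phi_g$ by $\Phi_g-1$.

The bivariate margin, differentiated in both variables and continued analytically, reads

$$\partial_x\{h(x)f_0\}+\partial_y\{h(y)f_0\}=\sum_gP_gf_g,\qquad\deg P_g\le2 .$$

Divide by $f_0$ and let $y\to\infty$ with $x$ large and fixed. By (F2) and the growth bound on $h$,

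$$h'(x)+(\gamma+\beta y-2\alpha x)h(x)+h'(y)+(\gamma+\beta x-2\alpha y)h(y)=\tilde P(x,y)+o(1)$$

for a polynomial $\tilde P$ of degree at most two. As in Step 1, it follows that $h'-2\alpha xh\in\operatorname{span}\{1,x,x^2,h\}$. So, for some $a$, the function $h'+(a-2\alpha x)h$ is a polynomial of degree at most two on $\mathbb R$.

Subtracting a suitable affine function $l$ from $h$ reduces this polynomial to a constant $c$. With $\varphi=\exp(-\alpha x^2+ax)$, we obtain $\{(h-l)\varphi\}'=c\varphi$. Since $(h-l)\varphi$ vanishes at $\pm\infty$, we have $c=0$ and $h=l$. As $h(0)=h(1)=0$, this gives $h=0$.

Now $b_{\mathbf t}=0$ for all $\mathbf t$, and (S.7) forces $w_k\to0$ in $L^2(\mathcal K)$, a contradiction. ∎

**Lemma 3.** *There are random variables $a_n,a_n'$, free of $\eta$, such that the following hold.*

*(a) On $\mathcal E$, $\ n^{-1}\sum_i\ell_\eta(\check O_i)=a_n-D(\eta)+O_p(n^{-1/2})$.*

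*(b) On $\mathcal E_0$, $\ \mathbb P_n|\theta-\theta_0|\lesssim\rho(\Theta,\Theta_0)+O_p(n^{-1/2})$.*

*(c) On the members of $\mathcal E_0$ with spline means and tensor spline covariances of rank at most $K$,*

$$n^{-1}\sum_i\ell_\eta(\check O_i)=a_n'-D(\eta)+O_p\{\delta_n^{1/2}(\|\eta-\eta_0\|+\delta_n)^{3/2}\}.$$

*Proof.* Let $\omega_i,\omega_{ik}$ be independent random signs. Maurer (2016) proved that if $|\psi_i(\eta)-\psi_i(\eta')|\le|z_i(\eta)-z_i(\eta')|$ on a countable index set, then

$$E\sup_\eta\sum_i\omega_i\psi_i(\eta)\le\sqrt2\,E\sup_\eta\sum_{i,k}\omega_{ik}z_{ik}(\eta).$$

Continuity extends this to our sets. Suppose $\psi_\eta(O)$ is uniformly Lipschitz in $z_\eta(O)$. For any set of parameters containing a fixed $\eta^\circ$, symmetrization then gives

$$E\sup_\eta|(\mathbb P_n-P)(\psi_\eta-\psi_{\eta^\circ})|\lesssim\frac1nE\sup_\eta\sum_{i,k}\omega_{ik}(z_\eta-z_{\eta^\circ})_k(O_i).\tag{S.8}$$

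The set $\mathcal E$ is bounded in a Hilbert space: use $W$ for the means, $W\otimes W$ for the covariances, and the second-order Sobolev space for $R$. The coordinates of $z_\eta(O_i)$ are uniformly bounded linear functionals on this space. By the Cauchy–Schwarz inequality, (S.8) is $O(n^{-1/2})$.

Take $\eta^\circ=\eta_0$. The choice $\psi_\eta=|\theta-\theta_0|$ proves (b). The choice $\psi_\eta=\ell_\eta$ proves (a), because $\ell_\eta$ is uniformly Lipschitz in the uncensored $x_j$ and $\check H-H_0=O_p(n^{-1/2})$.

For (c), take $\psi_\eta=\ell_\eta$ and $\eta^\circ=(\Theta^*,\mathrm{id})$. Let $Z_n(\delta)$ be the supremum on the left of (S.8), restricted to the spline parameters with $\|\eta-\eta^\circ\|\le\delta$. We bound the expected supremum on the right one coordinate at a time.

- The coordinates $\pi$, $R$ and $R'$ contribute $O(\delta\sqrt n)$, by the Hilbert space argument above.
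- The differences in $\mu_g$ and $V_g$ lie in a space of piecewise polynomials of dimension $O(q)$. Expansion in an orthonormal basis and the Cauchy–Schwarz inequality give $O(\delta\sqrt{nq})$.
- A difference in $\Sigma_g$ has rank at most $2K$, so its singular values sum to at most $\sqrt{2K}\delta$. An off-diagonal coordinate thus contributes at most
$$\sqrt{2K}\,\delta\,E\sup_{a,b}\sum_i\omega_ia(s_i)b(t_i),$$
where $a,b$ are splines of unit $L^2$ norm and $(s_i,t_i)$ is the relevant pair of times, for subjects who have one.

To bound the last expectation, let $M$ be the largest number of pairs $(s_i,t_i)$ in one of the $O(q^2)$ knot rectangles. Each count has mean $O(n/q^2)$, so binomial moment generating functions give

$$EM\le\log Ee^M\lesssim\log q+n/q^2\lesssim n/q^2,$$

because $\upsilon<1/2$. On a knot interval $I$ we have $\sup_Ia^2\lesssim q\int_Ia^2$. Hence $\sum_ia(s_i)^2b(t_i)^2\lesssim q^2M$.

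The supremum of a bilinear form over unit spheres is at most twice its maximum over $1/4$-nets, which can be chosen with at most $9^q$ points each (Vershynin, 2018, Section 4.4). Given the times, each sum is sub-Gaussian. The expectation is therefore $O\{(q\cdot q^2EM)^{1/2}\}=O(\sqrt{nq})$. Altogether, $EZ_n(\delta)\lesssim\delta\delta_n$.

It follows that $\sum_{j\ge0}2^{-3j/2}Z_n(2^j\delta_n)=O_p(\delta_n^2)$. This is the usual peeling argument (van der Vaart and Wellner, 1996, Section 3.2). Choose the least $j\geq0$ with $\|\eta-\eta^\circ\|\le2^j\delta_n$, and recall that $\|\eta^\circ-\eta_0\|\lesssim\delta_n$. Then $(\mathbb P_n-P)(\ell_\eta-\ell_{\eta^\circ})$ has the order of the remainder in (c).

It remains to replace $O_i$ by $\check O_i$. The chain rule gives

$$|\partial_{x_j}(\ell_\eta-\ell_{\eta_0})|\lesssim|\theta-\theta_0|(\mathbf t)+\|R-\mathrm{id}\|_{C^2}.$$

By (b), the replacement changes the average of $\ell_\eta-\ell_{\eta_0}$ by $O_p(n^{-1/2})(\|\eta-\eta_0\|+n^{-1/2})$, which is also within the remainder. This proves (c) with

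$$a_n'=n^{-1}\sum_i\ell_{\eta_0}(\check O_i)+(\mathbb P_n-P)(\ell_{\eta^\circ}-\ell_{\eta_0}).\qquad∎$$

### S3 | Proof of Theorem 1

Let $\widehat\eta=\eta_{\widehat\Theta}$. Combine $Q_n(\widehat\Theta)\ge Q_n(\Theta^*)$ with (S.2), Lemma 3(a) and (S.5). Since $\upsilon\ge1/(4r)$ gives $q^{-2r}\lesssim n^{-1/2}$,

$$D(\widehat\eta)+\lambda\{\operatorname{pen}(\widehat\pi)-\operatorname{pen}(\pi_0)\}\le O_p(n^{-1/2}).\tag{S.9}$$

By (4.4), $\lambda\operatorname{pen}(\pi_0)\le C_0\lambda\log(2/\epsilon)\to0$. Hence $D(\widehat\eta)\to0$ in probability. By Lemma 2(a), with probability tending to one, at least $C_0$ weights exceed $\kappa$.

If a further weight is positive, Lemma 1 gives

$$\operatorname{pen}(\widehat\pi)-\operatorname{pen}(\pi_0)\ge\tfrac14\log n-C_0\log(2/\kappa).$$

Since $D\ge0$ and $\lambda\sqrt n\log n\to\infty$, this is compatible with (S.9) only on an event whose probability tends to zero. ∎

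### S4 | Proof of Theorem 2

Let $\mathcal S_n^0$ be the compact subset of $\mathcal S_n$ with exactly $C_0$ positive weights, each at least $\kappa$. It contains $\Theta^*$. Let $\widehat\Theta$ be the normalized form of any maximizer of $Q_n$ over $\mathcal S_n^0$, and put $\widehat\rho=\rho(\widehat\Theta,\Theta_0)$.

*The rate.* By (S.4) and Lemma 3(b),

$$\|R_{\widehat\Theta}-\mathrm{id}\|_{C^2}\lesssim\widehat\rho+O_p(n^{-1/2}).\tag{S.10}$$

Since $\delta_n\sqrt n\to\infty$, Lemma 2(b) applies with a fixed $L$ whenever $\widehat\rho\ge\delta_n$, outside an event of vanishing probability. On $\mathcal S_n^0$ we have $|\operatorname{pen}(\widehat\pi)-\operatorname{pen}(\pi_0)|\lesssim\widehat\rho$, and $\lambda\lesssim\delta_n$.

Compare $\widehat\Theta$ with $\Theta^*$, using (S.2), Lemma 3(c) and (S.5). When $\widehat\rho\ge\delta_n$, we obtain

$$\widehat\rho^{\,2}\lesssim D(\eta_{\widehat\Theta})\le O_p(\delta_n^2)+O_p(\delta_n^{1/2}\widehat\rho^{\,3/2})+O(\delta_n\widehat\rho).$$

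Hence $\widehat\rho=O_p(\delta_n)$. Since $\widehat H=R_{\widehat\Theta}\circ\check H$, (S.10) gives the same rate for $\widehat H$. This proves (4.5).

*Local maximality.* By (4.5), the positive weights of the maximizer exceed $\kappa$ with probability tending to one. Any sufficiently close point of $\mathcal S_n$ then has $C_0$ weights exceeding $\kappa$, and its other weights have total $w\le\epsilon$.

Move this mass to one of the large components. The result lies in $\mathcal S_n^0$. By Lemma 1 and the inequality $\log(1+x)\ge x/2$ on $[0,1]$, the move increases $Q_n$ by at least

$$nw\{\lambda/(2\epsilon)-\lambda/\kappa-O(1)\}.$$

This is nonnegative for large $n$, because $\lambda/\epsilon\to\infty$ by (A5). The maximizer over $\mathcal S_n^0$ is therefore a local maximizer over $\mathcal S_n$.

*Global maximizers.* Under (4.4), Section S3 shows that every global maximizer lies in $\mathcal S_n^0$ with probability tending to one. It then maximizes $Q_n$ over that set, so it satisfies (4.5). ∎
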